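\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}

\title{Jacobian-Free Training Through Control Barrier Function Layers\\ Can Converge to Doubly Exponential Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li et al.\ (2026) train feedback controllers through a control barrier function (CBF) layer by Jacobian-Free Backpropagation (JFB), and prove a stationarity guarantee under a weak-coupling assumption. We show that this assumption fails whenever a constraint is active, and we quantify what can happen without it. Our example is a planar single integrator with quadratic costs, a target on a wall, and a time-varying linear policy class that contains the optimum. Under the JFB flow with the exact closed-loop adjoint, the filtered controller converges from every initialization. Its cost solves a Riccati recursion with an extra destabilizing term. For every nonzero bias and every terminal weight above an explicit threshold, there is an explicit critical horizon $T_*$. With $N$ time steps, the learned cost stays bounded if $T<T_*$ and equals $\exp(2^{(1-T_*/T+o(1))N})$ if $T>T_*$, although the optimal cost is bounded. A second wall that is never active suffices to create the bias. Conversely, in continuous time and under global regularity assumptions, an $H_\infty$ inequality bounds the cost of every controller that is stationary up to a given angle. The continuous-time version of our example attains this bound.
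\end{abstract}

\section{Introduction}

We study the quality of feedback controllers trained through a safety filter. The underlying problem is
\begin{equation}\label{eq:ocp}
\min_u\ \E_{z(0)\sim\rho}\Big[\int_0^T L(t,z,u)\,dt+\omega G(z(T))\Big]
\quad\text{s.t.}\quad \dot z=f(t,z)+g(t,z)u,\quad h_i(z)\ge0 .
\end{equation}
A CBF filter~\cite{ames} enforces the constraints by projecting a nominal control $u_\theta(t,z)$ onto a polyhedron at every time step. Li et al.~\cite{li} compute this projection by Davis--Yin splitting (DYS)~\cite{davis} and differentiate only its last iteration, as in JFB~\cite{fung}. This lets them train systems with up to $1200$ states. They also prove that, under several alignment assumptions, the training flow comes arbitrarily close to Clarke stationarity.

Those assumptions exclude active constraints (Proposition~\ref{prop:coupling}). One may still hope that a small bias in each layer causes only a small loss in cost, or at worst a loss exponential in the number of layers. We show that both hopes fail. The bias at one step is proportional to a Lagrange multiplier, so it adds the \emph{square} of that multiplier to the cost-to-go. This raises the multiplier of the preceding step, which is squared in turn.

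\subsection{Our Contributions}

Gros, Zanon and Bemporad~\cite{gros} showed that omitting the Jacobian of a safety projection biases the policy gradient, but did not quantify the resulting loss. The JFB analyses in~\cite{fung,mckenzie,gelphman,li} give sufficient conditions for descent or stationarity. We know of no earlier lower bound on the cost of the controller that such training produces. Appendix~\ref{app:related} discusses further work.

\begin{enumerate}
\item \textbf{A doubly exponential lower bound with an exact threshold.}
For a planar docking problem with linear policies and the exact adjoint, we identify the limit of JFB training. We find the horizon beyond which its cost is doubly exponential in the number of time steps, and the exact second-level exponent (Theorems~\ref{thm:limit} and~\ref{thm:horizon}). For large terminal weight, training started at a global optimum increases the cost monotonically to this value (Theorem~\ref{thm:monotone}).

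\item \textbf{Robustness of the example.}
Training all linear gains gives the same limit on an open set of initializations (Proposition~\ref{prop:full}). In an explicit instance, differentiating $K$ solver iterations avoids the blow-up only when $K$ reaches order $\log\omega$ (Corollary~\ref{cor:depth}). If the adjoint is also approximated by JFB, the cost in the one-wall problem is unbounded during training for large $\omega$, already with two time steps (Proposition~\ref{prop:auto}).

\item \textbf{A matching upper bound for regular controllers.}
For continuous-time control-affine systems with quadratic control cost, stationarity up to an angle $\phi$ implies an $H_\infty$ bound at attenuation level $1/\sin\phi$. This requires a globally $C^1$ value function and growth conditions. For single integrators the bound has the same escape time as our example, and it is attained (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}).
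\end{enumerate}

\section{Background}

\subsection{Control Barrier Functions}

With linear gains $\alpha_i>0$, the CBF conditions are $\nabla h_i^\top(f+gu)+\alpha_ih_i\ge0$. They define a set $C(z)=\{u:Au\le b(z)\}$, and the applied control is $u^\star=P_{C(z)}(u_\theta)$.

Our lower bounds use the single integrator, the quadratic costs and the Euler rollout that appear in~\cite{li}. With $\Delta=T/N$,
\begin{equation}\label{eq:problem}
z_{k+1}=z_k+\Delta u_k^\star,\qquad
J(\theta)=\E\Big[\frac\Delta2\sum_{k=0}^{N-1}|u_k^\star|^2+\frac\omega2|z_N|^2\Big].
\end{equation}

\subsection{Davis--Yin Splitting and Jacobian-Free Backpropagation}

Let $W=(I+A^\top A)^{-1}$ and $\zeta\in(0,1)$. The DYS operator $T_\theta$ of~\cite{li} acts on a control $w$ and a slack $s$. Writing out its two projections gives
\begin{equation}\label{eq:dys}
w^+=W\big[(1-\zeta)w+\zeta u_\theta+A^\top(b-|s|)\big],\qquad
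s^+=\min(s,0)+b-Aw^+,
\end{equation}
where $|s|$ and $\min$ act entrywise. At the fixed point, $w=u^\star$. JFB differentiates one application of~\eqref{eq:dys} with $(w,s)$ frozen. It therefore replaces $\partial u^\star/\partial u_\theta$ by $B=\zeta W$, \emph{whichever constraints are active}. The straight-through estimator uses $B=I$.

Let $V_k$ be the cost-to-go of the current filtered policy. The adjoint $\nabla V_{k+1}$ gives the Hamiltonian gradient $\eta_k=u_k^\star+\nabla V_{k+1}(z_{k+1})$. The training flow is
\begin{equation}\label{eq:flow}
\frac{d\theta}{d\tau}=-\Delta\sum_{k=0}^{N-1}\E\big[(\partial_\theta u_\theta(k,z_k))^\top B^\top\eta_k\big].
\end{equation}
With the true Jacobian in place of $B$, this is the gradient flow of $J$. With $B=\zeta W$, it is the flow analyzed in~\cite{li}, written for~\eqref{eq:problem}.

\section{The Cost of Jacobian-Free Training Along Trajectories}

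We first locate the limit of the existing guarantee. Let $G_\theta$ be the Gram matrix of the control rows of $\partial_\theta T_\theta$. The weak-coupling assumption of~\cite{li} requires $\|\Xi_\theta\|\le\rho_\theta$ for every Clarke Jacobian of $T_\theta$. Here $\Xi_\theta$ is a coupling matrix and $\rho_\theta<\lambda_{\min}(G_\theta)$; both are recalled in Appendix~\ref{app:coupling}.

\begin{prop}\label{prop:coupling}
Suppose $A$ has full row rank, $G_\theta\succ0$, and some constraint is active at $u^\star$. Then $\|\Xi_\theta\|\ge\lambda_{\min}(G_\theta)$ for some Clarke Jacobian, so weak coupling fails.
\end{prop}

\subsection{Assumptions}

\begin{assumption}[Docking problem]\label{as:problem}
The state is $z=(x,y)\in\R^2$, and $\rho$ has compact support in $(0,\infty)^2$. There is a wall $h_1=\nu y$, $\nu>0$, with gain $\alpha>0$, so that $u_2\ge-\alpha y$. We assume $r:=1-\alpha\Delta>0$.
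\end{assumption}

\begin{assumption}[Policy class]\label{as:policy}
For a fixed invertible $\Phi\in\R^{2\times2}$ and parameters $\theta_k\in\R^2$,
\[
u_\theta(k,z)=-P_kx\,e_1+y\,\Phi\theta_k,\qquad P_k=\frac{\omega}{1+\omega(N-k)\Delta}.
\]
\end{assumption}

The first term is the optimal feedback along the wall. Write $(a_k,c_k)^\top=\Phi\theta_k$ and $\hat c=\max(c,-\alpha)$. Filtering by the wall gives
\begin{equation}\label{eq:filtered}
u^\star_k=(-P_kx+a_ky,\ \hat c_ky).
\end{equation}

\begin{assumption}[Backward pass]\label{as:bias}
One of the following holds.
\begin{enumerate}
\item[(a)] There is no other constraint, and $B=\zeta W$ or $B=I$.
\item[(b)] $\Phi=I$, $\nu=1$ and $B=\zeta W$. There is a second wall $h_2=D+x+y$, with $D>0$ and gain $\alpha_2\ge\max(\alpha,\omega)$.
\end{enumerate}
\end{assumption}

Define the \emph{bias} $\sigma$ by
\[
M=\Phi\Phi^\top B^\top,\qquad \sigma=-M_{12}/M_{11}.
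\]
In case (b), $W=\frac15\left(\begin{smallmatrix}3&-1\\-1&2\end{smallmatrix}\right)$, so $\sigma=1/3$ however distant the second wall is. In case (a), $\sigma\ne0$ whenever $\Phi\Phi^\top$ is not diagonal. For example, take $B=\zeta W$ and $\Phi\Phi^\top=W^{-1}\left(\begin{smallmatrix}1&-\varepsilon\\-\varepsilon&1\end{smallmatrix}\right)W^{-1}$ with $0<\varepsilon<1$. Then $\sigma=\varepsilon$, and $G_\theta$ has condition number $(1+\varepsilon)/(1-\varepsilon)$ along every rollout. For small $\varepsilon$, the rank and conditioning hypotheses of~\cite{li} thus hold there.

\subsection{Lower Bounds}

All proofs are in the appendix. For $q\ge0$, set $\lambda(q)=(rq-\alpha)_+$, $H_k=1+\Delta P_{k+1}$, and
\begin{equation}\label{eq:riccati}
F_k^\sigma(q)=\min_{c\ge-\alpha}\big\{\Delta c^2+(1+\Delta c)^2q\big\}+\frac{\Delta\sigma^2}{H_k}\lambda(q)^2 .
\end{equation}
Define
\[
Q_N^\sigma=\omega,\qquad Q_k^\sigma=F_k^\sigma(Q_{k+1}^\sigma),\qquad
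J_N^\sigma=\tfrac12\E\big[P_0x_0^2+Q_0^\sigma y_0^2\big].
\]
For $\sigma=0$ this is dynamic programming. Hence $J_N^0$ is the optimal cost among all feedbacks that satisfy the CBF conditions. It is attained in our policy class and is at most $\frac\omega2\E|z_0|^2$, the cost of doing nothing.

\begin{thm}[Limit of training]\label{thm:limit}
Let Assumptions~\ref{as:problem}--\ref{as:bias} hold and let $\theta(0)$ be arbitrary. In case (b), let $D$ be large enough, depending on the other data and on $\theta(0)$. Then~\eqref{eq:flow} has a solution for all $\tau\ge0$, and
\[
a_k\to\frac{\sigma\lambda(Q_{k+1}^\sigma)}{H_k},\qquad
\hat c_k\to\max\Big(-\alpha,\frac{-Q_{k+1}^\sigma}{1+\Delta Q_{k+1}^\sigma}\Big),\qquad
J(\theta(\tau))\to J_N^\sigma .
\]
\end{thm}

For a single layer, \eqref{eq:riccati} gives $J_1^\sigma\le(1+\sigma^2)J_1^0$. To describe many layers, let $\sigma\neq0$ and $\phi=\arctan|\sigma|$, and consider
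\begin{equation}\label{eq:ode}
q'=\sec^2\!\phi\,(q-\alpha)_+^2-q^2,\qquad q(0)=\omega .
\end{equation}
With $q_\pm=\alpha/(1\mp\cos\phi)$, its escape time is
\begin{equation}\label{eq:escape}
T_*=\frac{\cos\phi}{2\alpha}\log\frac{\omega-q_-}{\omega-q_+}\quad\text{if }\omega>q_+,
\qquad T_*=\infty\quad\text{otherwise.}
\end{equation}

\begin{thm}[Critical horizon]\label{thm:horizon}
Fix $T,\alpha,\omega,\rho$ and $\sigma\ne0$, and let $N\to\infty$. If $T<T_*$, then $Q_0^\sigma\to q(T)$, so $J_N^\sigma$ stays bounded. If $T>T_*$, then
\[
\lim_{N\to\infty}\frac{\log_2\log J_N^\sigma}{N}=1-\frac{T_*}{T}.
\]
\end{thm}

Since $T_*\to0$ as $\omega\to\infty$, \textbf{every nonzero bias gives doubly exponential cost on every horizon once the terminal weight is large enough}. Neither a poor initialization nor a long training run is needed.

\begin{thm}[Training from the optimum]\label{thm:monotone}
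Let Assumptions~\ref{as:problem}--\ref{as:bias} hold, with $\sigma\ne0$, $r^{2N}\omega>\alpha$, and any $D>0$ in case (b). Start from $a_k=0$ and $c_k<-\alpha$ for all $k$. This point is a global minimizer of $J$. Along~\eqref{eq:flow}, $J$ is nondecreasing and tends to $J_N^\sigma$. For $\varepsilon\in(0,1)$,
\[
J(\theta(\tau))\ge J_N^{(1-\varepsilon)\sigma}
\qquad\text{whenever}\qquad
\tau\ge\frac{N\log(1/\varepsilon)}{\Delta r^{2N}M_{11}\E y_0^2}.
\]
Monotone convergence to $J_N^\sigma$ also holds for minibatch updates with a sufficiently small constant learning rate, for every sequence of batches from the support of $\rho$.
\end{thm}

For fixed data with $\omega>\alpha e^{2\alpha T}$ and $T>T_*$, the cost is therefore doubly exponential in $N$ after training time $O(N^2)$. Every rollout remains safe throughout.

The next three results vary the policy class, the differentiation depth and the adjoint.

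\begin{prop}[Training all gains]\label{prop:full}
Let Assumptions~\ref{as:problem} and~\ref{as:bias}(a) hold, with $\sigma>0$, $r^{2N}\omega>\alpha$ and $\E z_0z_0^\top\succ0$. Use the policies $u_\theta(k,z)=\Phi\Theta_kz$ with $\Theta_k\in\R^{2\times2}$. Then $J\to J_N^\sigma$ along~\eqref{eq:flow} on a nonempty open set of initializations.
\end{prop}

\begin{cor}[Differentiation depth]\label{cor:depth}
Let Assumptions~\ref{as:problem} and~\ref{as:policy} hold with one wall, $\zeta=1/2$, $\nu^2=1/8$ and $\Phi\Phi^\top$ not diagonal. Let $B$ be obtained by differentiating $K\ge1$ iterations of~\eqref{eq:dys} from its fixed point, and initialize as in Theorem~\ref{thm:monotone}. Fix $T,\alpha,\Phi$ and $\varepsilon\in(0,1)$. For all sufficiently large $\omega$, the limiting cost as $N\to\infty$ is
\begin{itemize}
\item doubly exponential in $N$ if $K\le(1-\varepsilon)\log_{9/4}\omega$;
\item bounded if $K\ge(1+\varepsilon)\log_{9/4}\omega$.
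\end{itemize}
\end{cor}

Automatic differentiation of Algorithm~1 in~\cite{li} makes a second approximation. It replaces $\partial u^\star/\partial z$ in the adjoint recursion by $\partial w^+/\partial z$. This does not repair the example.

\begin{prop}[Approximate adjoint]\label{prop:auto}
Let Assumptions~\ref{as:problem}, \ref{as:policy} and~\ref{as:bias}(a) hold, with $B=\zeta W$, $N\ge2$ and $r\omega>\alpha$. If~\eqref{eq:flow} uses this approximate adjoint, then $J$ is unbounded along every maximal forward solution, even when $\sigma=0$.
\end{prop}

\subsection{A Matching Upper Bound}

We return to~\eqref{eq:ocp} in continuous time, with $L=\frac12|u|^2+\ell(t,z)$ and closed convex sets $C(t,z)$ defined for all $z\in\R^n$.

\begin{definition}\label{def:stationary}
Let $0<\phi<\pi/2$. A feedback $\bar u(t,z)\in C(t,z)$ is \emph{$\phi$-stationary with value} $V\in C^1([0,T]\times\R^n)$ if the following hold.
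\begin{enumerate}
\item[(i)] $\partial_tV+L(t,z,\bar u)+\nabla V\cdot(f+g\bar u)=0$ and $V(T,\cdot)=\omega G$.
\item[(ii)] Wherever $\eta=\bar u+g^\top\nabla V$ is nonzero, some unit vector $v$ satisfies $v\cdot\eta\ge|\eta|\cos\phi$ and $v\cdot(u-\bar u)\ge0$ for all $u\in C(t,z)$.
\end{enumerate}
\end{definition}

In (ii), $v$ is a surrogate gradient within angle $\phi$ of $\eta$, and moving the nominal control along $-v$ leaves its projection unchanged. The limit in Theorem~\ref{thm:limit} has the discrete-time form of this property, with $v\parallel M\eta_k$ and $\tan\phi=|\sigma|$.

For a feasible reference feedback $u_0(t,z)\in C(t,z)$, define
\begin{align}
\mathcal H_\phi(t,z,p)
&=\max_d\Big\{L(t,z,u_0+d)+p\cdot\big(f+g(u_0+d)\big)-\frac{|d|^2}{2\sin^2\phi}\Big\}\notag\\
&=\ell+p\cdot f+\tfrac12\sec^2\!\phi\,|u_0+g^\top p|^2-\tfrac12|g^\top p|^2.\label{eq:ham}
\end{align}
This is the $H_\infty$ Hamiltonian for an input disturbance $d$ at attenuation level $1/\sin\phi$.

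\begin{thm}[$H_\infty$ bound]\label{thm:upper}
Let $\bar u$ be $\phi$-stationary with value $V$. Let $\Psi\in C^1([0,T]\times\R^n)$ satisfy $\partial_t\Psi+\mathcal H_\phi(t,z,\nabla\Psi)\le0$ and $\Psi(T,\cdot)\ge\omega G$. Suppose that $f,g,u_0$ are continuous, $g$ is bounded, and $f,u_0,\nabla V,\nabla\Psi$ are $O(1+|z|)$ uniformly in $t$. Then $V\le\Psi$.
\end{thm}

\begin{cor}[Sharpness]\label{cor:sharp}
Let $\dot z=u$ in $\R^n$, $\ell=0$, $G=\frac12|z|^2$, and $-\alpha z\in C(t,z)$ for all $(t,z)$. Let $V$ be the value of a $\phi$-stationary feedback, with $\nabla V=O(1+|z|)$ uniformly in $t$.
\begin{enumerate}
\item[(i)] If $\omega\le q_+$, then $V\le\frac12q_+|z|^2$ for every horizon.
\item[(ii)] If $\omega\ge q_+$ and $T<T_*$, then $V(0,z)\le\frac12q(T)|z|^2$. For one wall in the plane, some such $V$ attains equality on the ray $x=0$, $y\ge0$.
\end{enumerate}
\end{cor}

The condition $-\alpha z\in C(t,z)$ holds for any number of concave barriers with common gain $\alpha$ and a safe target, because $h_i(z)-\nabla h_i(z)\cdot z\ge h_i(0)\ge0$. In the setting of (ii), neither higher dimension nor additional walls can therefore produce a larger cost than our example.

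\section{Numerical Results}

We evaluate~\eqref{eq:riccati} on the time grid used in~\cite{li}, namely $T=10$ and $N=50$. Take case (b) with $\alpha=0.1$ and $\omega=\alpha_2=5$. Then $T_*\approx2.29$, and Theorem~\ref{thm:monotone} applies because $r^{2N}\omega\approx0.66>\alpha$. The numbers $q_j=Q^{1/3}_{N-j}$ satisfy
\[
q_0=5,\qquad q_{j+1}=0.002+0.9604\,q_j+\frac{j+1}{45(j+2)}(0.98\,q_j-0.1)^2 .
\]
\begin{center}
\begin{tabular}{lccccc}
\toprule
Steps to go, $j$ & 1 & 10 & 15 & 20 & 50\\
\midrule
Optimal, $Q^0_{N-j}$ & 4.80 & 3.35 & 2.75 & 2.26 & 0.71\\
JFB limit, $q_j$ & 5.06 & 9.29 & 24.6 & $4.7\times10^3$ & $>10^{10^9}$\\
\bottomrule
\end{tabular}
\end{center}
For the last entry, note that $q_{j+1}\ge q_j^2/50$ when $j\ge20$ and $q_j\ge500$. Hence $q_{50}\ge10^{2^{30}}$. The table lists rounded values of the recursion; no training was simulated. Deleting the second wall, which is never active, gives $\sigma=0$ and restores the optimal row.

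\section{Conclusion}

With active constraints, JFB training can converge to a safe controller whose cost is doubly exponential in the number of time steps. This happens with the quadratic costs of~\cite{li}, in two dimensions, and with $G_\theta$ arbitrarily close to perfectly conditioned. Rank and conditioning hypotheses alone therefore cannot give even a singly exponential approximation ratio. For regular continuous-time controllers, an $H_\infty$ inequality gives a cost guarantee, and our example shows that it cannot be improved.

\begin{thebibliography}{99}\small
\bibitem{ames} A.~Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, P.~Tabuada. Control barrier functions: theory and applications. ECC, 2019.
\bibitem{bai} Y.~Bai, Y.-X.~Wang, E.~Liberty. ProxQuant: quantized neural networks via proximal operators. arXiv:1810.00861.
\bibitem{basar} T.~Ba\c{s}ar, P.~Bernhard. \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}. Birkh\"auser, 1995.
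\bibitem{bolte} J.~Bolte, E.~Pauwels, S.~Vaiter. One-step differentiation of iterative algorithms. NeurIPS, 2023.
\bibitem{davis} D.~Davis, W.~Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var.\ Anal.}, 2017.
\bibitem{gelphman} E.~Gelphman, D.~Verma, N.~T.~Yang, S.~Osher, S.~Wu Fung. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.
\bibitem{geng} Z.~Geng, X.-Y.~Zhang, S.~Bai, Y.~Wang, Z.~Lin. On training implicit models. NeurIPS, 2021.
\bibitem{gros} S.~Gros, M.~Zanon, A.~Bemporad. Safe reinforcement learning via projection on a safe set: how to achieve optimality? arXiv:2004.00915.
\bibitem{li} X.~Li, K.~Kan, D.~Verma, K.~Kumar, S.~Osher, S.~Wu Fung. End-to-end learning of safe optimal feedback control in high dimensions with control barrier function layers. arXiv:2607.20674.
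\bibitem{mckenzie} D.~McKenzie, S.~Wu Fung, H.~Heaton. Differentiating through integer linear programs with quadratic regularization and Davis--Yin splitting. arXiv:2301.13395.
\bibitem{mert} P.~Mertikopoulos, W.~Sandholm. Learning in games via reinforcement and regularization. \emph{Math.\ Oper.\ Res.}, 2016.
\bibitem{pang} B.~Pang, Z.-P.~Jiang. Robust reinforcement learning: a case study in linear quadratic regulation. arXiv:2008.11592.
\bibitem{walter} T.~Walter, H.~Markgraf, J.~K\"ulz, M.~Althoff. Leveraging analytic gradients in provably safe reinforcement learning. arXiv:2506.01665.
\bibitem{fung} S.~Wu Fung, H.~Heaton, Q.~Li, D.~McKenzie, S.~Osher, W.~Yin. JFB: Jacobian-free backpropagation for implicit networks. AAAI, 2022.
\bibitem{yang} Z.~Yang, Z.~Gu, Y.~Yuan. Efficient and provably convergent end-to-end training of deep neural networks with linear constraints. arXiv:2605.11526.
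\bibitem{zhang} X.~Zhang, T.~Ba\c{s}ar. Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The combination of DYS and JFB used in~\cite{li} follows~\cite{mckenzie}, which treats a single layer. One-step differentiation is analyzed in~\cite{bolte}, and differentiation of several final iterations in~\cite{geng}. Convergence of JFB along trajectories is proved in~\cite{gelphman} for smooth implicit Hamiltonians, under conditioning and variance assumptions.

The closest work on safety projections is~\cite{gros}, which derives the correct policy gradient and identifies the bias caused by omitting the projection. The rank deficiency of the projection Jacobian, which underlies Proposition~\ref{prop:coupling}, appears there and in~\cite{walter}. Training with a conservative Jacobian of the projection is shown to converge in~\cite{yang}.

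Error propagation in linear-quadratic policy optimization is studied in~\cite{pang,zhang}, where sufficiently small errors are shown to be harmless. In our example the error grows with the cost-to-go. We borrow two ideas. Straight-through training is a form of dual averaging~\cite{bai}, and our Lyapunov function is a weighted Fenchel coupling~\cite{mert}. Hamilton--Jacobi inequalities and finite escape of game Riccati equations are classical in $H_\infty$ control~\cite{basar}.

\section{Proof of Proposition~\ref{prop:coupling}}\label{app:coupling}

Let $R$ be a Clarke Jacobian of $T_\theta$ in $(w,s)$ at the fixed point, with blocks $R_{uu},R_{us},R_{su},R_{ss}$. The contraction result of~\cite{li} gives $\|R\|<1$ when $A$ has full row rank and $\zeta\in(0,1)$. Let $M^u$ and $M^s$ be the control and slack rows of $\partial_\theta T_\theta$. The definitions in~\cite{li} are
\[
G_\theta=M^u(M^u)^\top,\qquad \Xi_\theta=R_{us}(I-R_{ss})^{-1}M^s(M^u)^\top,
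\]
\[
\rho_\theta=\frac{r_\theta(1+r_\theta)}2\,(\lambda_{\min}-\gamma_{\rm eff}\lambda_{\max})\,\frac{\lambda_{\min}}{\lambda_{\max}} .
\]
Here $r_\theta,\gamma_{\rm eff}\in(0,1)$, and the eigenvalues are those of $G_\theta$. Thus $\rho_\theta<\lambda_{\min}$.

At the fixed point of~\eqref{eq:dys}, $\max(s,0)=b-Au^\star$. If constraint $i$ is active, then $s_i\le0$, so we may take $R$ to be a limit of Jacobians at points with $s_i<0$. Let $Y$, with blocks $Y_u$ and $Y_s$, solve $Y=RY+\partial_\theta T_\theta$. By~\eqref{eq:dys}, the $i$th slack row of this equation is $(Y_s)_i=(Y_s)_i-A_iY_u$. Hence $A_iY_u=0$, and $Y_u$ does not have full row rank. Eliminating $Y_s$ gives
\[
\big[I-R_{uu}-R_{us}(I-R_{ss})^{-1}R_{su}\big]\,Y_u\,(M^u)^\top=G_\theta+\Xi_\theta .
\]
The left side is singular, so $\|\Xi_\theta\|\ge\lambda_{\min}(G_\theta)$. \qed

\section{Proof of Convergence}

In both cases of Assumption~\ref{as:bias}, $M=\Sigma E$ with $\Sigma$ symmetric positive definite and $E$ positive diagonal. Take $(\Sigma,E)=(\Phi\Phi^\top,B)$ in case (a) and $(B,I)$ in case (b). Consequently,
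\begin{equation}\label{eq:M}
M_{11}>0,\qquad M_{22}>0,\qquad M\binom\sigma1=\mu e_2,\quad\text{where }\mu=\frac{\det M}{M_{11}}>0 .
\end{equation}

\subsection{Reduction to Planar Systems}

\begin{lem}\label{lem:reduce}
The feedback~\eqref{eq:filtered} has cost-to-go $V_k=\frac12P_kx^2+\frac12Q_ky^2$ on $y>0$, where $Q_N=\omega$ and
\begin{equation}\label{eq:Q}
Q_k=\Delta H_ka_k^2+\Delta\hat c_k^2+(1+\Delta\hat c_k)^2Q_{k+1}.
\end{equation}
For this feedback, \eqref{eq:flow} becomes
\begin{equation}\label{eq:reduced}
\frac d{d\tau}\binom{a_k}{c_k}=-m_kM\binom{H_ka_k}{\hat c_k+(1+\Delta\hat c_k)Q_{k+1}},
\qquad m_k=\Delta\,\E y_k^2\ge\Delta r^{2N}\E y_0^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $y_{k+1}=(1+\Delta\hat c_k)y_k\ge ry_k>0$. Since $P_k=P_{k+1}/H_k$,
\[
\Delta u_1^2+P_{k+1}(x+\Delta u_1)^2=P_kx^2+\Delta H_k(u_1+P_kx)^2 .
\]
Backward induction gives~\eqref{eq:Q}. It follows that
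\[
\eta_k=y_k\big(H_ka_k,\ \hat c_k+(1+\Delta\hat c_k)Q_{k+1}\big).
\]
Substitute this into~\eqref{eq:flow} and multiply by $\Phi$.
\end{proof}

In case (b), the second CBF condition evaluated at~\eqref{eq:filtered} has slack
\begin{equation}\label{eq:slack}
\alpha_2D+(\alpha_2-P_k)x_k+(\alpha_2+\hat c_k+a_k)y_k .
\end{equation}
Where this is positive, \eqref{eq:filtered} is also the projection onto $C(z)$, and it remains so nearby. Lemma~\ref{lem:reduce} then describes the true flow. If all $a_k\ge0$, then $x_{k+1}=x_k/H_k+\Delta a_ky_k>0$, and~\eqref{eq:slack} is positive for every $D>0$. In particular, the second wall does not change the optimal cost $J_N^0$.

\begin{lem}\label{lem:stage}
Let $H>0$, and let $q:[0,\infty)\to[0,\infty)$ be continuous with finite limit $\bar q$. Every solution of
\[
\binom ac'=-M\binom{Ha}{\hat c+(1+\Delta\hat c)q(s)}
\]
satisfies $a\to\bar a:=\sigma\lambda(\bar q)/H$ and $\hat c\to\bar c:=\max(-\alpha,-\bar q/(1+\Delta\bar q))$.
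\end{lem}

\begin{proof}
Solutions are global because the right side is uniformly Lipschitz. Put $\delta=(a-\bar a,\hat c-\bar c)$, $\Lambda=\diag(H,1+\Delta\bar q)$ and $\Gamma=E\Lambda$. Since $\bar c+(1+\Delta\bar c)\bar q=\lambda(\bar q)$, \eqref{eq:M} gives
\[
\binom ac'=-\mu\lambda(\bar q)e_2-\Sigma\Gamma\delta-(q-\bar q)(1+\Delta\hat c)Me_2 .
\]
Consider the $C^1$ function
\[
U(a,c)=\tfrac12\Gamma_{11}(a-\bar a)^2+\Gamma_{22}\int_{\bar c}^c\big(\max(t,-\alpha)-\bar c\big)\,dt .
\]
Its gradient is $\Gamma\delta$, and
\[
U=\tfrac12\delta^\top\Gamma\delta+\Gamma_{22}(\bar c+\alpha)(-\alpha-c)_+ .
\]
Thus $U\ge\frac12\delta^\top\Gamma\delta$, with equality whenever $|\delta|<\varepsilon_0$. Here $\varepsilon_0=\bar c+\alpha$ if this is positive, and $\varepsilon_0=1$ otherwise.

If $\lambda(\bar q)>0$, then $\bar c=-\alpha$ and $\delta_2\ge0$. So $\lambda(\bar q)\delta_2\ge0$ in all cases. For some constants $C_1,C_2>0$,
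\[
U'\le-2C_1|\delta|^2+C_2|q-\bar q|\,|\delta|(1+|\delta|).
\]
Fix $\varepsilon\in(0,\varepsilon_0)$. For all large $s$, $|\delta|\ge\varepsilon$ implies $U'\le-C_1\varepsilon^2$. Also, $U\ge\frac12\|\Gamma\|\varepsilon^2$ implies $|\delta|\ge\varepsilon$. Hence eventually $U\le\frac12\|\Gamma\|\varepsilon^2$. As $\varepsilon$ was arbitrary, $U\to0$ and $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

The system~\eqref{eq:reduced} is locally Lipschitz. Let $[0,\tau_*)$ be its maximal interval of existence, and let $s_k(\tau)=\int_0^\tau m_k$. We show by backward induction that $a_k,\hat c_k,Q_k$ have finite limits as $\tau\uparrow\tau_*$.

Suppose $Q_{k+1}$ has a finite limit, as $Q_N$ does. In the time variable $s_k$, stage $k$ has the form in Lemma~\ref{lem:stage}. If $s_k(\tau_*)=\infty$, that lemma gives limits for $a_k$ and $\hat c_k$. If $s_k(\tau_*)<\infty$, Gr\"onwall's inequality bounds $(a_k,c_k)$ and its $s_k$-derivative, so $(a_k,c_k)$ has a finite limit. In both cases~\eqref{eq:Q} gives a finite limit for $Q_k$.

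All $m_k$ are therefore bounded. If $\tau_*<\infty$, then all $s_k(\tau_*)$ are finite and $\theta$ has a finite limit, which contradicts maximality. So $\tau_*=\infty$, and the lower bound on $m_k$ gives $s_k\to\infty$. Lemma~\ref{lem:stage} now identifies the limits. Its $\bar c$ is the minimizer in~\eqref{eq:riccati}, so~\eqref{eq:Q} yields $\lim Q_k=F_k^\sigma(\lim Q_{k+1})$.

Finally, this solution does not depend on $D$, and its states and filtered gains are bounded. In case (b), \eqref{eq:slack} is therefore positive along it once $D$ is large. \qed

\section{Proof of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:horizon}}

\textbf{Step 1 (The differential equation).}
Let $\mathcal R(q)$ be the right side of~\eqref{eq:ode}. It vanishes at $0$ and $q_+$ and is negative between them, so the solution is global when $\omega\le q_+$. For $q\ge\alpha$,
\[
\mathcal R(q)=\sigma^2(q-q_+)(q-q_-),\qquad \sigma^2(q_+-q_-)=2\alpha/\cos\phi .
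\]
For $\omega>q_+$, integrating $1/\mathcal R$ over $[\omega,\infty)$ gives~\eqref{eq:escape}.

\textbf{Step 2 (Before the escape time).}
The minimum in~\eqref{eq:riccati} equals $(q+\Delta\lambda(q)^2)/(1+\Delta q)$, and $1\le H_k\le1+\Delta\omega$. Hence
\[
F_k^\sigma(q)=q+\Delta\mathcal R(q)+O(\Delta^2),
\]
uniformly in $k$ and in bounded $q\ge0$. Write $q_j=Q^\sigma_{N-j}$. Since $\mathcal R$ is locally Lipschitz, convergence of Euler's method gives $q_{\lfloor t/\Delta\rfloor}\to q(t)$ for each $t\le T$ with $t<T_*$. This proves the first claim.

From now on let $T>T_*$, fix $t<T_*$, and put $j_0=\lfloor t/\Delta\rfloor$.

\textbf{Step 3 (Upper bound).}
Taking $c=0$ in~\eqref{eq:riccati} gives $q_{j+1}\le q_j+\Delta\sigma^2q_j^2$. When $\Delta\sigma^2\le1$, this implies $1+q_{j+1}\le(1+q_j)^2$. Thus
\[
\log(1+q_N)\le2^{N-j_0}\log(1+q_{j_0}),
\qquad
\limsup_{N\to\infty}\frac{\log_2\log(1+q_N)}N\le1-\frac tT .
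\]

\textbf{Step 4 (Lower bound).}
There is a constant $q^\circ$ such that, for all small $\Delta$ and all $q\ge q^\circ$,
\[
F_k^\sigma(q)\ge(1-2\alpha\Delta)q+\frac{\Delta\sigma^2(rq-\alpha)_+^2}{1+\Delta\omega}\ge q+\tfrac12\Delta\sigma^2q^2 .
\]
Choose $t$ so close to $T_*$ that $q(t)>2q^\circ$ and $t':=t+12/(\sigma^2q(t))<T$. Put $\xi_j=\frac12\Delta\sigma^2q_j$. For large $N$,
\[
\xi_{j_0}\ge\tfrac14\Delta\sigma^2q(t),\qquad \xi_{j+1}\ge\xi_j+\xi_j^2\quad(j\ge j_0).
\]
As long as $\xi_j\le2$,
\[
\frac1{\xi_{j+1}}\le\frac1{\xi_j}-\frac1{1+\xi_j}\le\frac1{\xi_j}-\frac13 .
\]
So $\xi_{j_1}>2$ for some $j_1\le t'/\Delta+1$. Repeated squaring gives $q_N\ge\xi_N\ge2^{2^{N-j_1}}$, and hence
\[
\liminf_{N\to\infty}\frac{\log_2\log q_N}N\ge1-\frac{t'}T .
\]
Let $t\uparrow T_*$, so that $t'\to T_*$. The theorem follows because $J_N^\sigma$ is an increasing affine function of $q_N$ whose coefficients do not depend on $N$. \qed

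\subsection{Proof of Theorem~\ref{thm:monotone}}

For any parameters, \eqref{eq:Q} gives $rQ_{k+1}\ge r^{2N}\omega>\alpha$. So $\lambda_k:=rQ_{k+1}-\alpha$ is positive, and the minimizer in~\eqref{eq:riccati} is $-\alpha$. The initial cost is therefore $J_N^0$.

Solve~\eqref{eq:reduced} with every $\hat c_k$ set to $-\alpha$. We check below that this is consistent. Each $m_k$ is then constant, and $\chi_k=H_ka_k/\sigma$ satisfies
\begin{equation}\label{eq:chi}
\dot\chi_k=m_kM_{11}H_k(\lambda_k-\chi_k),\qquad \chi_k(0)=0,\qquad
Q_k=\Delta\alpha^2+r^2Q_{k+1}+\frac{\Delta\sigma^2\chi_k^2}{H_k}.
\end{equation}
Suppose $Q_{k+1}$ is nondecreasing with limit $Q^\sigma_{k+1}$. Then $0\le\chi_k\le\lambda_k$, and $\chi_k$ is nondecreasing with limit $\lambda(Q_{k+1}^\sigma)$. Hence $Q_k$ is nondecreasing with limit $Q_k^\sigma$. By backward induction this holds for all $k$.

Next, $\dot c_k=-m_k(M_{21}\sigma\chi_k+M_{22}\lambda_k)$. The bracket is affine in $\chi_k\in[0,\lambda_k]$, with endpoint values $M_{22}\lambda_k>0$ and $\mu\lambda_k>0$. So $c_k$ decreases and $\hat c_k=-\alpha$ throughout. In case (b) we have $a_k\ge0$, so~\eqref{eq:slack} stays positive. We have therefore found the solution of~\eqref{eq:flow}.

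Let $\tau_0=\log(1/\varepsilon)/(\Delta r^{2N}M_{11}\E y_0^2)$. By~\eqref{eq:chi} and monotonicity, $\chi_k(\tau+\tau_0)\ge(1-\varepsilon)\lambda_k(\tau)$. Thus
\[
Q_k(\tau+\tau_0)\ge F_k^{(1-\varepsilon)\sigma}(Q_{k+1}(\tau)).
\]
These maps are nondecreasing, so $Q_0(N\tau_0)\ge Q_0^{(1-\varepsilon)\sigma}$.

A minibatch update replaces $\E y_0^2$ by a batch mean, which lies between two positive constants. For a small constant learning rate it reads $\chi_k\leftarrow\chi_k+\beta(\lambda_k-\chi_k)$, where $\beta\le1$ is bounded away from zero. The same induction and the same sign computation for $c_k$ apply. \qed

\subsection{Proof of Proposition~\ref{prop:full}}

The gains $X_k=\Phi\Theta_k$ obey $\dot X_k=-\Delta M\,\E[\eta_kz_k^\top]$. Let $g_k$ be the first row of $X_k$, and let $\hat X_k$ have rows $g_k$ and $(0,-\alpha)$. Suppose that all states lie in $(0,\infty)^2$ and that
\begin{equation}\label{eq:rows}
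(X_k)_{21}<0,\qquad (X_k)_{22}<-\alpha .
\end{equation}
Then the nominal control is strictly infeasible, and locally $u^\star_k=\hat X_kz$. Let $S_{k+1}$ be the Hessian of the resulting cost-to-go, and put
\[
Y_k=\hat X_k+S_{k+1}(I+\Delta\hat X_k),\qquad Z_k=\E z_kz_k^\top .
\]
The first rows obey the autonomous polynomial system $\dot g_k=-\Delta e_1^\top MY_kZ_k$. Here $Y_k$ depends only on $g_j$ with $j\ge k$, and $Z_k$ only on $g_j$ with $j<k$.

Put $\bar\lambda_k=\lambda(Q^\sigma_{k+1})>0$ and $\bar g_k=(-P_k,\sigma\bar\lambda_k/H_k)$. At $\bar g$, Lemma~\ref{lem:reduce} and~\eqref{eq:M} give $MY_k=\mu\bar\lambda_ke_2e_2^\top$. So $\bar g$ is an equilibrium, and variations of $Z_k$ do not enter the linearization. The linearization is block triangular, with diagonal blocks $-\Delta M_{11}H_kZ_k$. These are negative definite, since $Z_0\succ0$ and each $I+\Delta\hat X_k$ is triangular with positive diagonal. Hence $\bar g$ is asymptotically stable.

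At $\bar g$, all states lie in a compact subset of $(0,\infty)^2$, and both entries of $e_2^\top MY_kZ_k$ are positive. Both facts persist near $\bar g$. So if $g(0)$ is close to $\bar g$ and~\eqref{eq:rows} holds initially, the second rows decrease and~\eqref{eq:rows} persists. Then $g\to\bar g$ and $J\to J_N^\sigma$. \qed

\subsection{Proof of Corollary~\ref{cor:depth}}

A fixed point of~\eqref{eq:dys} satisfies $\zeta(w-u_\theta)=A^\top\min(s,0)$. So $s<0$ when the nominal control is infeasible. Linearizing there shows that $K$ iterations give $B=\diag(1-(1-\zeta)^K,\beta_K)$, where
\[
\beta_0=0,\qquad(1+\nu^2)\beta_{j+1}=(1-\zeta)\beta_j+\zeta-\nu^2\sum_{i\le j}\beta_i .
\]
For our constants, $\beta_1=4/9$, and differencing gives $9\beta_{j+2}=12\beta_{j+1}-4\beta_j$. Hence $\beta_K=K(2/3)^{K+1}>0$, and~\eqref{eq:M} holds.

The proof of Theorem~\ref{thm:monotone} visits only infeasible nominal controls, so it applies to this $B$. Its hypothesis holds for large $N$ when $\omega>\alpha e^{2\alpha T}$. The bias is
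\[
\sigma_K=-\frac{(\Phi\Phi^\top)_{12}}{(\Phi\Phi^\top)_{11}}\cdot\frac{K(2/3)^{K+1}}{1-2^{-K}},
\qquad\text{so}\qquad \sigma_K^2=\Theta\big(K^2(4/9)^K\big).
\]

For $q\ge q_+$ we have $\sigma^2(q-q_+)^2\le\mathcal R(q)\le\sigma^2q^2$. Also $\sigma^2q_+\le2\alpha(1+\sigma^2)$. Integrating $1/\mathcal R$ gives
\[
\sigma^2\omega<\frac1T\ \Longrightarrow\ T<T_*,\qquad
\sigma^2\omega>\frac1T+2\alpha(1+\sigma^2)\ \Longrightarrow\ T>T_* .
\]
The numbers $\sigma_K$ are bounded. As $\omega\to\infty$, $\sigma_K^2\omega$ tends uniformly to $\infty$ on the first range of $K$ and to $0$ on the second. Theorem~\ref{thm:horizon} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:auto}}

Here $b(z)=-\alpha Az$, so~\eqref{eq:dys} gives the surrogate state Jacobian
\[
D_k=W(\zeta X_k-\alpha A^\top A),\qquad X_k=\begin{pmatrix}-P_k&a_k\\0&c_k\end{pmatrix}.
\]
The approximate adjoint and the flow are
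\[
\tilde p_N=\omega z_N,\qquad \tilde\eta_k=u_k^\star+\tilde p_{k+1},\qquad
\tilde p_k=\tilde p_{k+1}+\Delta D_k^\top\tilde\eta_k,\qquad
\binom{\dot a_k}{\dot c_k}=-\Delta M\,\E[y_k\tilde\eta_k].
\]
Suppose $J$ is bounded along a maximal solution. By~\eqref{eq:Q}, $Q_0\ge r^{2k}\Delta(a_k^2+\hat c_k^2)$. So all $a_k$, $\hat c_k$, states and controls are bounded. Then $|\dot c_k|$ is bounded by a polynomial in the $|c_j|$ with $j>k$. Backward induction excludes finite-time blow-up, so the solution is global.

At the last stage, $\tilde\eta_{N-1}=\eta_{N-1}$. Lemma~\ref{lem:stage} gives $\eta_{N-1}/y_{N-1}\to\lambda(\omega)(\sigma,1)$, where $\lambda(\omega)>0$. By~\eqref{eq:M}, $c_{N-1}\to-\infty$. Moreover,
\[
\tilde\eta_{N-2}=\frac{\Delta\zeta\,c_{N-1}}{1+\nu^2}\,(\eta_{N-1})_2\,e_2+O(1).
\]
The first entry of $\E[y_{N-2}\tilde\eta_{N-2}]$ is therefore bounded, and the second tends to $-\infty$. Since $M_{22}>0$, we get $\dot c_{N-2}\to+\infty$. This contradicts the boundedness of $\hat c_{N-2}$. \qed

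\section{Proof of the Upper Bound}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $p=\nabla V$. If $\eta\ne0$, Definition~\ref{def:stationary}(ii) with $u=u_0$ gives
\[
|\eta|\cos\phi\le v\cdot\eta\le v\cdot(u_0+g^\top p)\le|u_0+g^\top p| .
\]
The outer inequality also holds when $\eta=0$. Since
\[
\tfrac12|\bar u|^2+p\cdot g\bar u=\tfrac12|\eta|^2-\tfrac12|g^\top p|^2,
\]
Definition~\ref{def:stationary}(i) and~\eqref{eq:ham} give $\partial_tV+\mathcal H_\phi(t,z,\nabla V)\ge0$.

Subtract the inequality for $\Psi$. Because $\mathcal H_\phi$ is quadratic in $p$, we obtain
\[
\partial_t(V-\Psi)+\beta\cdot\nabla(V-\Psi)\ge0,\qquad
\beta=\nabla_p\mathcal H_\phi\big(t,z,\tfrac12(\nabla V+\nabla\Psi)\big).
\]
The field $\beta$ is continuous with linear growth. By Peano's theorem and Gr\"onwall's inequality, $\dot z=\beta(t,z)$ has a solution from any point $(t,z)$ up to time $T$. Along it, $V-\Psi$ is nondecreasing and ends at a nonpositive value. Hence $V(t,z)\le\Psi(t,z)$. \qed

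\subsection{Proof of Corollary~\ref{cor:sharp}}

Take $u_0=-\alpha z$. For $q\ge\alpha$, \eqref{eq:ham} gives $\mathcal H_\phi(t,z,qz)=\frac12\mathcal R(q)|z|^2$. Apply Theorem~\ref{thm:upper} with $\Psi=\frac12q_+|z|^2$ for (i). For (ii), use $\Psi=\frac12q(T-t)|z|^2$, noting that $q(\cdot)\ge q_+>\alpha$.

For equality, let $C(z)=\{u:u_2\ge-\alpha y\}$. Let $\tilde q$ solve $\tilde q'=\sec^2\!\phi\,(\alpha-\tilde q)_+^2-\tilde q^2$ with $\tilde q(0)=\omega$. This solution stays in $(0,\omega]$. Define
\[
V=\frac{\omega x^2}{2(1+\omega(T-t))}+\tfrac12q(T-t)\max(y,0)^2+\tfrac12\tilde q(T-t)\min(y,0)^2,
\]
\[
\kappa=(\partial_yV-\alpha y)_+,\qquad \bar u=-\nabla V+\kappa\,(\tan\phi,1).
\]
Then $V$ is $C^1$ and $\nabla V$ has linear growth. The control is feasible, because $\bar u_2=\max(-\partial_yV,-\alpha y)$. We have $\eta=\kappa(\tan\phi,1)$, and the constraint is active when $\kappa>0$. So Definition~\ref{def:stationary}(ii) holds with $v=e_2$. The equation in Definition~\ref{def:stationary}(i) reads
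\[
\partial_tV+\tfrac12\sec^2\!\phi\,\kappa^2-\tfrac12|\nabla V|^2=0 .
\]
The terms in $x$ cancel. The remaining terms vanish by the equation for $q$ on $y\ge0$ and by the equation for $\tilde q$ on $y\le0$. \qed

\section{Final Discussion}

\paragraph{Proof sketch.}
At an active wall, exact training stops when $\eta_k$ is normal to the wall. Under JFB, the filtered control stops moving when $M\eta_k$ is normal to it. This leaves a tangential error proportional to $\sigma\lambda$, whose cost is the last term of~\eqref{eq:riccati}. The recursion follows the Riccati equation~\eqref{eq:ode} until its escape time. Afterwards it essentially squares the cost at every remaining step.

\paragraph{Limitations and future work.}
The lower bounds use separate linear gains for each time step, unbounded controls and a target on the boundary of the safe set. They do not contradict the experiments in~\cite{li}, which use shared neural networks, Adam and weight decay. The upper bound assumes a globally $C^1$ value function, and it does not assert that training converges in general. We leave open the boundary case $T=T_*$ and the extension of Theorem~\ref{thm:upper} to nonsmooth value functions defined only on the safe set.

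\end{document}
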